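\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[parfill]{parskip}
\usepackage{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{strategy}{Strategy}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{\Large\textbf{A COUNTING PROOF FOR THE\\ GENERALIZED COVER'S PROBLEM}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Diamond's generalization of Cover's problem, $n \geq 2$ distinct real numbers are revealed in uniformly random order, and a player must predict the rank of each new number among those already seen. Diamond proved that a certain softmax strategy gets every prediction right with probability greater than $1/n!$. We give a short proof which needs no formula for that probability. The player draws all of his random numbers in advance. Whatever he draws, he wins on at least one of the $n!$ orders, and with positive probability he wins on at least two.
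\end{abstract}

\section{Introduction}

\begin{quote}
Two different numbers lie face down on a table. Before touching them, Player 2 fixes a threshold. He then turns one number over, and calls it the larger of the two exactly if it exceeds his threshold.

Whatever the threshold, he is right for \textit{at least one} of the two orders in which the numbers might come. If the threshold separates the numbers, he is right for \textit{both}.
\end{quote}
This is the usual explanation of Cover's observation \cite{Cover} that a random threshold identifies the larger of two numbers with probability greater than one-half (see also Gnedin \cite{Gnedin16}).

The best-known version with more than two numbers is the game of googol, in which one tries to stop at the maximum; see Ferguson \cite{Ferguson} and Gnedin \cite{Gnedin94}. More recently, Gravin, Sun, and Tang \cite{GST} have studied guessing the rank of one hidden integer among $n$, given the other $n - 1$. Stein \cite{Stein} has studied guessing, from a single observation, which of several events is the most probable.

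Diamond \cite{Diamond} introduced a game in which $n$ distinct numbers arrive in random order, and the relative rank of each one after the first must be guessed before it is seen. His main result \cite[Theorem 2]{Diamond} is that an explicit softmax strategy wins with probability greater than $1/n!$. His proof, the only earlier one known to us, writes this probability as a sum over permutations of products of softmax values. It factors the sum recursively along the tails of Lehmer codes, and settles the inductive step by an inequality between rational functions on a simplex.

We show that the explanation displayed above works for every $n$. Once the player's randomness is fixed in a suitable way, a winning order can be written down. This dispenses with the sum of products, its factorization, and the rational inequality. The only outside ingredient is the standard way of sampling a softmax as a noisy maximum, which we verify in one line. We keep two ideas from Diamond's proof: working backward from the last number, and comparing with the case in which the smallest number is the hidden one (see Remark \ref{comparison}). An appendix records what the argument gives for other kinds of noise.

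\subsection{The classical case $n = 2$}

We state Cover's argument in the form in which we will use it.

\begin{strategy}[Cover] \label{cover}
Player 2 draws a real threshold $T$ in advance. He guesses that the hidden number is the smaller one if the visible number exceeds $T$, and that it is the larger one otherwise.
\end{strategy}

\begin{proposition} \label{two}
Let the numbers be $a > b$. For every value of $T$, Strategy \ref{cover} is correct on at least one of the orders $(a, b)$ and $(b, a)$. If $b \leq T < a$, it is correct on both.
\end{proposition}
\begin{proof}
It is correct on $(a, b)$ when $T < a$, and on $(b, a)$ when $T \geq b$.
\end{proof}

\subsection{Notations and terminology}

\begin{definition}
An \textit{order} of $n$ distinct real numbers is a list $(u_1, \ldots, u_n)$ containing each of them once. The \textit{rank} of $u_{k + 1}$ in this order is the number of entries among $u_1, \ldots, u_k$ which exceed it.
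\end{definition}

These ranks are the components of the Lehmer code used in \cite{Diamond}.

\begin{definition}
A \textit{Gumbel variable} is one of the form $-\log E$, where $E$ is exponential with mean $1$.
\end{definition}

A Gumbel variable has positive density on all of $\mathbb{R}$. If $G_i = -\log E_i$, $0 \leq i \leq k$, are independent Gumbel variables and $y_0, \ldots, y_k$ are real, then
\begin{equation} \label{gumbel}
P\Big( y_j + G_j = \max_i \, (y_i + G_i) \Big) = \frac{e^{y_j}}{e^{y_0} + \cdots + e^{y_k}}.
\end{equation}
This is the classical \textit{Gumbel-max} identity (see for example Yellott \cite{Yellott}). To check it, put $\lambda_i = e^{y_i}$. The event says that $E_j / \lambda_j$ is the least of the $E_i / \lambda_i$, so its probability is $\int_0^\infty \lambda_j \prod_{i = 0}^k e^{-\lambda_i t} \, dt = \lambda_j / \sum_i \lambda_i$.

\section{Results}

Diamond's game is the following.

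\begin{quote}
Player 1 chooses $n \geq 2$ distinct real numbers. They are laid face down in uniformly random order, and the first is turned over. At each stage $k = 1, \ldots, n - 1$, Player 2 sees the first $k$ numbers and guesses the rank of the next, which is then turned over.

Player 2 wins if all $n - 1$ of his guesses are correct.
\end{quote}

Blind guessing wins with probability $1/n!$. The strategy to be analyzed is \cite[Strategy 3]{Diamond}:

\begin{strategy}[Diamond] \label{softmax}
At stage $k$, Player 2 sorts the visible numbers as $y_1 > \cdots > y_k$ and sets $y_0 = 0$. Using fresh randomness, he guesses $j \in \{0, \ldots, k\}$ with probability $e^{y_j} / (e^{y_0} + \cdots + e^{y_k})$.
\end{strategy}

\begin{remark}
The entry $y_0$ takes no part in the sorting, and the numbers may have either sign.
\end{remark}

\begin{remark}
It is easy to find \textit{some} strategy which beats $1/n!$: use Strategy \ref{cover} with a Gaussian threshold at the first stage, and guess blindly afterward. Diamond's theorem concerns Strategy \ref{softmax} itself, which consults the numbers at every stage.
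\end{remark}

\begin{theorem}[Diamond] \label{main}
For every $n \geq 2$ and every choice of $n$ distinct real numbers, Strategy \ref{softmax} wins with probability strictly greater than $1/n!$.
\end{theorem}
\begin{proof}
By (\ref{gumbel}), Player 2 can carry out Strategy \ref{softmax} as follows. Before the game, he draws independent Gumbel variables $G_{k, j}$, for $1 \leq k \leq n - 1$ and $0 \leq j \leq k$. At stage $k$, he guesses the index $j$ with the highest \textit{score} $y_j + G_{k, j}$, taking the least such index in case of a tie. Let $N$ be the number of orders on which he wins with the variables he has drawn. The actual order is uniform and independent of these variables, so $P(\text{win}) = \mathbb{E}[N] / n!$. It suffices to show that $N \geq 1$ always, and that $N \geq 2$ with positive probability.

Fix the $G_{k, j}$. We build an order by filling positions $n, n - 1, \ldots, 3$ in turn. To fill position $k + 1$, let $z_1 > \cdots > z_{k + 1}$ be the numbers not yet placed. \textit{Let $j$ be the guess Player 2 would make at stage $k$ if he saw $z_1, \ldots, z_k$, and put $z_{j + 1}$ in position $k + 1$.} However the first $k$ positions are filled, his list $(y_0, \ldots, y_k)$ at stage $k$ will then be
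\begin{align*}
&(0, z_1, \ldots, z_j, \; z_{j + 2}, \ldots, z_{k + 1}) \\
\text{in place of} \quad &(0, z_1, \ldots, z_j, \; z_{j + 1}, \ldots, z_k).
\end{align*}
The scores of $0, \ldots, j$ are unchanged, and all other scores have dropped. So he still guesses $j$. This guess is correct, because exactly $j$ visible numbers exceed $z_{j + 1}$.

All stages $k \geq 2$ are now won, and two numbers $a > b$ remain for the first two positions. At stage $1$, Player 2 is using Strategy \ref{cover} with $T = G_{1, 0} - G_{1, 1}$. By Proposition \ref{two}, $N \geq 1$, and $N \geq 2$ if $b \leq T < a$. This last event has positive probability, since $T$ has everywhere-positive density and is independent of the pair $(a, b)$, which depends only on the $G_{k, j}$ with $k \geq 2$.
\end{proof}

\begin{remark}
For an example, take the numbers $5, 3, 1$ and $(G_{2, 0}, G_{2, 1}, G_{2, 2}) = (0, 0, 1)$. On seeing $5$ and $3$, Player 2 would have scores $(0, 5, 4)$ and would guess $1$, so we put $3$ last. He then sees $5$ and $1$, has scores $(0, 5, 2)$, and correctly guesses $1$. He wins on $(5, 1, 3)$ if $T < 5$, and on $(1, 5, 3)$ if $T \geq 1$.
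\end{remark}

\begin{remark} \label{comparison}
For fixed $z_1 > \cdots > z_{k + 1}$, the second paragraph of the proof shows that the $k + 1$ events ``Player 2 is right at stage $k$ when $z_{j + 1}$ is the hidden number'' cover the sample space. Their probabilities therefore sum to at least $1$. This is the non-strict form of inequality (4) of \cite{Diamond}, which is proved there by replacing each softmax denominator with that of $z_1, \ldots, z_k$. We make the corresponding comparison for each outcome of the noise, so no probabilities have to be carried from one stage to the next.
\end{remark}

\appendix
\section{Arbitrary noise: further directions}

The construction of a winning order made no use of the distribution of the noise. It therefore applies to a wider family of strategies.

\begin{strategy} \label{noise}
Player 2 draws real random variables $G_{k, j}$, for $1 \leq k \leq n - 1$ and $0 \leq j \leq k$, with any joint distribution, independently of the order. At stage $k$, with $y_0, \ldots, y_k$ as in Strategy \ref{softmax}, he guesses the least $j$ which maximizes $y_j + G_{k, j}$.
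\end{strategy}

\begin{proposition}
Let $n \geq 2$, and let the numbers be $x_1 > \cdots > x_n$. Every instance of Strategy \ref{noise} wins with probability at least $1/n!$. If $T = G_{1, 0} - G_{1, 1}$ is independent of the family $(G_{k, j})_{k \geq 2}$, then
\begin{equation*}
P(\textup{win}) \geq \frac{1 + \delta}{n!}, \qquad \text{where } \delta = \min_{1 \leq i < n} P(x_{i + 1} \leq T < x_i).
\end{equation*}
\end{proposition}
\begin{proof}
As in the proof of Theorem \ref{main}, $P(\text{win}) = \mathbb{E}[N] / n!$, where $N \geq 1$ always and $N \geq 2$ if $b \leq T < a$. This gives the first claim. Under the additional hypothesis, $T$ is independent of $(a, b)$. Each possible interval $[b, a)$ contains some $[x_{i + 1}, x_i)$, so $P(b \leq T < a) \geq \delta$.
\end{proof}

In particular, Theorem \ref{main} remains true if the Gumbel variables are replaced by independent variables with any everywhere-positive densities, such as Gaussians. The independence among stages $2, \ldots, n - 1$ can also be dropped, although the probability of winning on a given order then need not be a product over the stages.

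\end{document}
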